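\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\p}{\mathbb{P}}
\DeclareMathOperator{\len}{len}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Privacy--Runtime Trade-off for Implementations of the Exponential Mechanism without Certified Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential mechanism is often implemented with a Markov chain that mixes quickly in practice but has no proven mixing bound. We determine the cost of making such an implementation private with no assumption on mixing. Suppose the ideal mechanism is $\epsilon$-differentially private ($\epsilon$-DP) on $n$ records. We consider black-box algorithms that are $(O(\epsilon),\delta)$-DP for every loss of bounded sensitivity, but need to be accurate and fast only when the Metropolis chain returns quickly to an artificial atom. We prove that they require $\min\{1/\delta,e^{\epsilon n}\}^{\Omega(1)}$ expected evaluations of the loss, and that this is tight up to the constant in the exponent. In particular, $\epsilon$-DP takes exponential time, and negligible $\delta$ takes superpolynomial time, even for a loss whose chain mixes in polynomial time on every dataset. With a certified mixing bound, the same loss can be sampled exactly in polynomial time. No convergence diagnostic, perfect sampler or post-processing step can therefore replace a proof of mixing. The lower bound uses a fingerprinting code inside a packing argument.
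\end{abstract}

\section{Introduction}

\subsection{Problem setup}

The exponential mechanism \cite{MT07} achieves $\epsilon$-DP by releasing one draw from a Gibbs distribution. In applications such as principal components and synthetic data, the draw comes from Markov chain Monte Carlo (MCMC) whose convergence has not been proved \cite{CSS13,SS18}. The privacy guarantee belongs to the stationary distribution and may fail for the point that is actually released.

Seeman, Reimherr and Slavkovi\'c \cite{SRS21} compared two remedies. One bounds the mixing time over all datasets and accepts $(\epsilon,\delta)$-DP. The other adds an artificial atom to the state space and samples exactly, which gives $\delta=0$ at a cost that can be exponential. From these algorithms they concluded that privacy guarantees trade off against runtime. Whether every algorithm faces such a trade-off was left open.

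If a mixing bound is \emph{certified}, meaning that the privacy proof may assume it, there is little trade-off. Plain MCMC then costs $O(\log(1/\delta))$ mixing times, and exact sampling is often not much more expensive \cite{LDL14,GLMP24}. The common situation is different. The sensitivity of the loss is known, the chain does mix, and nobody can prove it. One then wants an implementation that is always private, and is accurate and fast whenever the chain happens to mix. We show that every such implementation pays for $\delta$ with runtime.

\subsection{Contributions}

Let $\epsilon$ be the parameter of the ideal mechanism and $(\epsilon',\delta)$ the guarantee of its implementation.

\begin{enumerate}
\item Our main result (Theorem \ref{thm:lower}) is a lower bound of
$$
\exp\Big(\Omega\big(\min\{\epsilon n,\ (\epsilon/\epsilon')^2\log(\epsilon'/\delta)\}\big)\Big)
$$
on the expected number of loss evaluations. It holds for arbitrary algorithms that read the data and evaluate the loss on datasets of their choice. It applies even if the algorithm only has to find a point in the lower half of the range of the loss.
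\item To show that the bound has the right order, we analyze a simple implementation, \texttt{ReturnTest}, whose overhead is polynomial in $1/\delta$ (Theorem \ref{thm:upper}). For each fixed $\epsilon'/\epsilon>1$, the optimal overhead is thus $\min\{1/\delta,e^{\epsilon n}\}^{\Theta(1)}$ (Corollary \ref{cor:tradeoff}).
\item We deduce an exponential separation between pure and approximate DP in runtime, for a task that is statistically feasible under both. The separation persists when $\epsilon$ is polynomially smaller than $\epsilon'$, and for losses that are sums over records and are queried in aggregate.
\end{enumerate}

\subsection{Related literature}

Most privacy analyses of MCMC transfer the guarantee of the target through a convergence bound that is uniform over datasets \cite{WFS15,MASN16,GT20,BJRD25}. Pure DP is attainable for convex losses \cite{BST14,MV22,LMWRB24}, by rejection from a known envelope \cite{AR23}, and by perfect simulation from a known minorization constant \cite{LDL14,SRS21} or mixing time \cite{GLMP24}. In each case privacy rests on a certified property beyond sensitivity. Methods that privatize every step need no mixing assumption, but their guarantees weaken with the length of the run \cite{HJDH19}. Others estimate the $\delta$ cost with an empirical diagnostic \cite{DGGY23}.

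Diagnosing convergence is computationally hard \cite{BBM11}. This does not make privacy hard, since an algorithm can be private without having converged, as Theorem \ref{thm:upper} illustrates. Query lower bounds for privatizing black-box statistics \cite{LRSS25,SS25} come from not knowing the sensitivity, which is guaranteed here. The classical separations between pure and approximate DP \cite{HT10,SU16} concern sample size. The negative results of \cite{AR23} concern an adversary who sees the runtime, whereas ours sees only the output. We know of no earlier lower bound on the runtime of implementations of the exponential mechanism in terms of $\delta$.

Our proof borrows the correlation score of fingerprinting codes \cite{Tar08,BUV14}, the packing argument \cite{HT10}, and the use of hidden paths and random labels in query lower bounds \cite{Ald83,CCDFGS03}. \texttt{ReturnTest} follows the propose-test-release pattern \cite{DL09} with a negative binomial number of trials, as in \cite{PS22}.

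\section{Methods}

\subsection{Notation}

Datasets are $X\in\mathcal X^n$, where $\mathcal X=[0,1]$ unless stated otherwise. Two datasets are adjacent if they differ in one record. Logarithms are natural.

\begin{definition}[Differential Privacy \cite{DMNS06}]
An algorithm $\A$ is $(\epsilon',\delta)$-DP if $\p(\A(X)\in E)\le e^{\epsilon'}\p(\A(X')\in E)+\delta$ for all adjacent $X,X'$ and all events $E$.
\end{definition}

A \emph{setup} consists of a finite set $\Y$, a probability measure $\nu$ with full support, a point $a\in\Y$ called the atom, and a proposal kernel $Q$ that is reversible for $\nu$. All four are public. A loss $L:\mathcal X^n\times\Y\to[0,n]$ is \emph{admissible} if it is measurable and $|L_X(y)-L_{X'}(y)|\le1$ for all $y$ and all adjacent $X,X'$. The exponential mechanism
$$
\mu_X(y)\propto\exp(-\epsilon L_X(y)/2)\,\nu(y)
$$
is then $\epsilon$-DP. Let $\Pi_X$ be the Metropolis kernel for $\mu_X$ with proposal $Q$, and let $\tau\ge0$ be the first time at which this chain is at $a$.

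\begin{definition}[Regularity]
For an integer $T\ge1$, the loss is \emph{$T$-regular at $X$} if $\max_y\E_y[\tau]\le T$ under $\Pi_X$. It is \emph{$T$-regular} if this holds at every $X\in\mathcal X^n$.
\end{definition}

\begin{definition}[Private Implementation]
An \emph{implementation} is a randomized algorithm that knows the setup and all parameters, reads $X$, and adaptively queries values $L_{\tilde X}(y)$ at datasets $\tilde X$ and points $y$ of its choice. It halts almost surely with an output in $\Y\cup\{\bot\}$. It is \emph{$(\epsilon',\delta)$-private} if it is $(\epsilon',\delta)$-DP for every admissible loss. Its \emph{cost} at $(L,X)$ is its expected number of queries.
\end{definition}

\subsection{Two baseline implementations}

Suppose $T$-regularity is certified. By Markov's inequality, the kernel $(2T+1)^{-1}\sum_{\ell=0}^{2T}\Pi_X^\ell$ moves to $a$ from every state with probability at least $1/(4T+2)$. The atomic regeneration sampler of \cite{LDL14}, which underlies \cite{SRS21}, then draws exactly from $\mu_X$ at cost polynomial in $T$. This is $\epsilon$-DP for $T$-regular losses, with no guarantee for other losses.

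With no certificate, one can draw $y\sim\nu$ and accept it with probability $e^{-\epsilon L_X(y)/2}$, repeating until acceptance. This is exact and $(\epsilon,0)$-private, and costs at most $e^{\epsilon n/2}$. It makes no use of the chain.

\subsection{The lower bound}

We use the convention $\log(\epsilon'/0)=\infty$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $0<\epsilon\le\epsilon'\le1$, $r\triangleq\epsilon'/\epsilon$ and $\delta\in[0,1)$, and let $K$ be an integer with
\begin{equation}\label{eq:K}
c^{-1}\log(2r)\ \le\ K\ \le\ c\,\min\Big\{\epsilon n,\ \frac{\log(\epsilon'/\delta)}{r^2}\Big\}.
\end{equation}
There are a setup with $\log|\Y|=O(r^2K)$, an integer $T=O((rK)^6)$, and a family $\mathcal H$ of pairs $(L,X)$ such that:
\begin{enumerate}
\item For each $(L,X)\in\mathcal H$, the loss $L$ is admissible and $T$-regular, and $\mu_X$ gives probability at least $3/4$ to the minimizers of $L_X$.
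\item Suppose an $(\epsilon',\delta)$-private implementation returns, for each $(L,X)\in\mathcal H$ and with probability at least $1/2$, a point $y$ with
\begin{equation}\label{eq:useful}
L_X(y)\le\tfrac12\big(\min L_X+\max L_X\big).
\end{equation}
Then its cost exceeds $e^{K/50}$ at some $(L,X)\in\mathcal H$.
\end{enumerate}
In particular, the bound applies to every $(\epsilon',\delta)$-private implementation whose output is within total variation distance $1/4$ of $\mu_X$ for all $T$-regular losses.
\end{theorem}

\begin{proof}[Proof outline (the full proof is in Appendix \ref{app:lower})]
The state space contains $2^K$ randomly labelled copies of a layered network, which we call sheets. The chain passes from the atom into an entrance of a sheet, through $D$ stages, and on to an exit where the loss is small. Each stage has two gates. A data-dependent vector $t$ controls how far each gate is open, and one of the two is always fully open.

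Now block all but an $e^{-2K}$ fraction of the entrances of one sheet. When $t$ equals a secret vector $u$, this sheet is almost never found. We use a fingerprinting score to choose the surviving entrances so that each exit has its own small perturbation $u+\xi$ with the following property. At $t=u+\xi$, a run that ends at that exit is unlikely to have met any blocked entrance, however it explores. The exit is therefore released with about its normal probability. Group privacy transfers these probabilities to $t=u$, one exit at a time. Their sum exceeds the probability of finding the sheet at all.
\end{proof}

Three remarks are in order. First, the implementation may be arbitrarily slow or inaccurate on losses that are not regular, and cost is measured in expectation. Running an exhaustive computation with small probability, or after a failed diagnostic, does not avoid the bound. Second, the losses in $\mathcal H$ are regular at \emph{every} dataset, and the proof shows that they remain so at every higher temperature. The cost comes entirely from the absence of a certificate. Third, a hidden mode would not suffice for the proof. It defeats an exact sampler, but a private algorithm may ignore it. Closing a bottleneck does not suffice either, since changing $k$ records alters its capacity by at most a factor $e^{k\epsilon/2}$, which group privacy allows.

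\subsection{A matching implementation}

Algorithm \ref{alg:test} repeatedly checks that the chain can return to the atom. Passing this check does not imply that the chain has converged, but it is enough for privacy.

\begin{algorithm}[h]
\KwIn{setup, oracle for $L_X$, and parameters $T,\theta,\delta$}
Set $b_*=(\delta/26)^{1/\theta}$ and $\lambda=b_*/T$. Each $G$ or $G'$ below is a fresh variable with $\p(G\ge\ell)=(1+\lambda)^{-\ell}$ for $\ell=0,1,\dots$\;
Draw a negative binomial $J$ with $\E[z^J]=(1+(1-z)/b_*)^{-\theta}$\;
\For{$i=1$ \KwTo $J$}{
Run $\Pi_X$ from $a$ for $G+G'$ steps. If it avoids $a$ at all times in $[G,G+G']$, release $\bot$ and stop\;
}
With probability $3\theta$, release $\bot$ and stop\;
Run $\Pi_X$ from $a$ for $G$ steps and release the final state\;
\caption{\texttt{ReturnTest}}\label{alg:test}
\end{algorithm}

\begin{theorem}[\texttt{ReturnTest}]\label{thm:upper}
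Let $\epsilon\le1$, $\delta\in(0,1)$ and $\theta\in(0,1/20]$. For every setup, Algorithm \ref{alg:test} is $((1+3\theta)\epsilon,\delta)$-private and has cost at most $T(26/\delta)^{2/\theta}$. If $L$ is $T$-regular at $X$, its output is within total variation distance $5\theta$ of $\mu_X$.
\end{theorem}

\begin{proof}[Proof outline (the full proof is in Appendix \ref{app:upper})]
The probability $b$ that one check fails is a normalized Dirichlet energy, and $\log b$ has sensitivity at most $3\epsilon$. The last run satisfies the $\epsilon$-DP inequality up to an additive $26\sqrt b$. The checks pass with probability $(1+b/b_*)^{-\theta}$, which varies slowly between adjacent datasets and reduces the additive term to $\delta$.
\end{proof}

\begin{corollary}[The trade-off]\label{cor:tradeoff}
Fix $r>1$. Let $\epsilon\le1/r$ and $0\le\delta\le\epsilon^2$, and suppose $\kappa\triangleq\min\{\epsilon n,\log(1/\delta)\}$ exceeds a constant depending on $r$. Consider $(r\epsilon,\delta)$-private implementations that are within total variation distance $1/4$ of $\mu_X$ for all $T$-regular losses.
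\begin{enumerate}
\item For every setup and every $T$, there is one with cost at most $Te^{O_r(\kappa)}$.
\item For some setup and some $T=O_r(\kappa^6)$, each of them has cost $e^{\Omega_r(\kappa)}$ on some $T$-regular loss.
\end{enumerate}
\end{corollary}

\section{Examples}

\subsection{Constant budgets: the price of a small \texorpdfstring{$\delta$}{delta}}

Take $\epsilon=1/2$ and $\epsilon'=1$, and let $T$ be a sufficiently large polynomial in $n$. The first baseline and Corollary \ref{cor:tradeoff} give the following worst-case costs.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\delta=n^{-\Theta(1)}$ & $\delta=n^{-\omega(1)}$ & $\delta=0$\\
\midrule
Regularity certified & $n^{O(1)}$ & $n^{O(1)}$ & $n^{O(1)}$\\
Regularity true but not certified & $n^{O(1)}$ & $n^{\omega(1)}$ & $e^{\Theta(n)}$\\
\bottomrule
\end{tabular}
\end{center}

For pure DP without a certificate, rejection sampling from the base measure is thus optimal up to the constant in the exponent.

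\subsection{Leaving a safety margin}

A curator might run the mechanism at a small $\epsilon$ and claim a much larger $\epsilon'$, hoping that the difference absorbs the sampling error. For $\delta=0$ this fails. With $\epsilon=n^{-1/2}$ and $\epsilon'=1$, Theorem \ref{thm:lower} gives $T=O(n^6)$ and cost $e^{\Omega(\sqrt n)}$.

For $\delta>0$, the theorem says how large the margin must be. Suppose the cost is at most $q$, and $K=\lceil50\log q\rceil$ lies between $c^{-1}\log(2r)$ and $c\epsilon n$. An implementation that is accurate for every setup and for $T$ as in the theorem must violate the remaining inequality in \eqref{eq:K}. Hence
$$
\epsilon'=\Omega\Big(\epsilon\sqrt{\log(\epsilon'/\delta)/\log q}\Big).
$$

\subsection{Sums over records}

In posterior sampling \cite{WFS15} and empirical risk minimization, the loss is a sum of bounded terms. Identify a record with its term, so that $\mathcal X=[0,1]^{\Y}$ and $L_X(y)=\sum_iX_i(y)$. Call an algorithm \emph{aggregate} if it accesses the data only through queries $y\mapsto L_X(y)$, as Metropolis--Hastings and tempering do.

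\begin{corollary}\label{cor:sum}
Take the parameters, setup and $T$ of Theorem \ref{thm:lower}. Suppose an aggregate algorithm is $(\epsilon',\delta)$-DP, and is within total variation distance $1/4$ of $\mu_X$ at each $X$ where this loss is $T$-regular. Then its cost exceeds $e^{K/50}$ at some such $X$.
\end{corollary}

\section{Discussion}

The trade-off between privacy and runtime observed in \cite{SRS21} holds for all black-box algorithms. With a certified mixing bound, $\delta$ decays exponentially in the runtime. Without one, it decays only polynomially until the runtime is exponential in $\epsilon n$. A curator who needs pure DP in polynomial time must therefore use some property of the loss or setup beyond bounded sensitivity.

\subsection{Limitations}

Theorem \ref{thm:lower} is a worst-case oracle bound, and its constants are far from practical. It does not constrain algorithms that exploit convexity or a formula for the loss. Corollary \ref{cor:sum} does not cover algorithms for sums that evaluate the terms separately. The upper and lower bounds match only up to the constant in the exponent, and that constant depends on $\epsilon'/\epsilon$.

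\subsection{Future research}

The correct dependence of the exponent on $\epsilon'/\epsilon$ is open. In particular, we do not know whether a margin of order $\sqrt{\log(1/\delta)}$ suffices for polynomial cost. It would also be useful to know whether subsampling helps for sums, and whether cryptographic assumptions give the same separation for losses specified by circuits.

\begin{thebibliography}{99}\small
\bibitem{Ald83} D. Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Ann. Probab.}, 1983.
\bibitem{AR23} J. Awan and V. Rao. Privacy-aware rejection sampling. \emph{JMLR}, 2023.
\bibitem{BST14} R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. \emph{FOCS}, 2014.
\bibitem{BJRD25} A. Bertazzi, T. Johnston, G. O. Roberts, and A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. \emph{ICML}, 2025.
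\bibitem{BBM11} N. Bhatnagar, A. Bogdanov, and E. Mossel. The computational complexity of estimating MCMC convergence time. \emph{RANDOM}, 2011.
\bibitem{BK05} A. Brockwell and J. Kadane. Identification of regeneration times in MCMC simulation, with application to adaptive schemes. \emph{J. Comput. Graph. Statist.}, 2005.
\bibitem{BUV14} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{CSS13} K. Chaudhuri, A. Sarwate, and K. Sinha. A near-optimal algorithm for differentially-private principal components. \emph{JMLR}, 2013.
\bibitem{CCDFGS03} A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, and D. Spielman. Exponential algorithmic speedup by a quantum walk. \emph{STOC}, 2003.
\bibitem{DGGY23} P. Dharangutte, J. Gao, R. Gong, and F.-Y. Yu. Integer subspace differential privacy. arXiv:2212.00936.
\bibitem{DL09} C. Dwork and J. Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
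\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{GT20} A. Ganesh and K. Talwar. Faster differentially private samplers via R\'enyi divergence analysis of discretized Langevin MCMC. \emph{NeurIPS}, 2020.
\bibitem{GLMP24} A. G\"obel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.
\bibitem{HT10} M. Hardt and K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem{HJDH19} M. Heikkil\"a, J. J\"alk\"o, O. Dikmen, and A. Honkela. Differentially private Markov chain Monte Carlo. \emph{NeurIPS}, 2019.
\bibitem{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem{LDL14} A. Lee, A. Doucet, and K. {\L}atuszy\'nski. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.
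\bibitem{LMWRB24} Y. Lin, Y.-A. Ma, Y.-X. Wang, R. Redberg, and Z. Bu. Tractable MCMC for private learning with pure and Gaussian differential privacy. \emph{ICLR}, 2024.
\bibitem{LRSS25} E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. \emph{STOC}, 2025.
\bibitem{LP16} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{MV22} O. Mangoubi and N. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. \emph{NeurIPS}, 2022.
\bibitem{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{MASN16} K. Minami, H. Arai, I. Sato, and H. Nakagawa. Differential privacy without sensitivity. \emph{NeurIPS}, 2016.
\bibitem{PS22} N. Papernot and T. Steinke. Hyperparameter tuning with R\'enyi differential privacy. \emph{ICLR}, 2022.
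\bibitem{SRS21} J. Seeman, M. Reimherr, and A. Slavkovi\'c. Exact privacy guarantees for Markov chain implementations of the exponential mechanism with artificial atoms. \emph{NeurIPS}, 2021. arXiv:2204.01132.
\bibitem{SS18} J. Snoke and A. Slavkovi\'c. pMSE mechanism: differentially private synthetic data with maximal distributional similarity. \emph{Privacy in Statistical Databases}, 2018.
\bibitem{SS25} G. F. Steinke and T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322.
\bibitem{SU16} T. Steinke and J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095.
\bibitem{Tar08} G. Tardos. Optimal probabilistic fingerprint codes. \emph{J. ACM}, 2008.
\bibitem{WFS15} Y.-X. Wang, S. Fienberg, and A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. \emph{ICML}, 2015.
\end{thebibliography}

\appendix

\section{Proofs}

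\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Set
$$
M=\lceil320r\rceil,\qquad D=256M^2K,\qquad k=\Big\lfloor\frac{K}{4\epsilon'}\Big\rfloor,\qquad N_0=\tfrac12e^{K/40}.
$$
When $c$ is small, \eqref{eq:K} makes $K$ larger than any given absolute constant, and gives
\begin{equation}\label{eq:params}
\frac{K}{5\epsilon'}\le k\le\frac n2,\qquad kM\ge\frac{64K}{\epsilon},\qquad e^{k\epsilon'}\le2^{K/2},\qquad \frac{\delta}{\epsilon'}\le2^{-D-2K}.
\end{equation}
We write $\oplus$ for addition in $\{0,1\}^D$ modulo 2, and $e_j$ for the $j$th unit vector.

\subsubsection*{Step 1: the setup}

We build a graph whose vertices are called \emph{sites} and whose edges carry numbers. Start with \emph{junctions} $(j,p)$, where $0\le j\le D$ and $p\in\{0,1\}^D$ is the \emph{position}. For each $p$, add the following paths, with edges numbered in the order given.
\begin{itemize}
\item An \emph{entrance} that ends at $(0,p)$, with edges $K+1,\dots,6K$.
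\item For $1\le j\le D$ and $x\in\{0,1\}$, a \emph{$(j,x)$-gate} from $(j-1,p)$ to $(j,p\oplus xe_j)$, with edges $1,\dots,6K$.
\item An \emph{exit} that starts at $(D,p)$, with edges $6K+1,\dots,12K$.
\end{itemize}
Junctions are not counted among the sites of these paths. Put $\len(v)=6K$ at junctions and gate sites. Along entrances and exits, define $\len$ so that edge $i$ joins sites with $\len=i-1$ and $\len=i$. The free end of an entrance is its \emph{mouth} and has $\len=K$. The free end of an exit is its \emph{bottom} and has $\len=12K$. Every site has degree at most 4.

The \emph{type} of a site is its description with the position omitted. There are $m\le12KD$ types, each with $2^D$ sites.

Let $\Y$ consist of $a$ and all pairs $(v,w)$, where $v$ is a site and $w\in\{0,1\}^{12K}$. Put $\nu(a)=1/2$ and spread the remaining mass uniformly. The proposal has the artificial-atom form of \cite{BK05,SRS21}. From $a$, propose a uniform point of $\Y\setminus\{a\}$ with probability $1/2$. From $(v,w)$, propose $a$ with probability $1/2$. In addition, for each edge $vv'$, with probability $1/8$ propose $(v',w')$, where $w'$ is $w$ with the bit numbered by that edge replaced by a fair bit. All remaining probability goes to staying put. This kernel is reversible for $\nu$.

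\subsubsection*{Step 2: the losses}

There are $2^K$ \emph{sheets}, indexed by $s$. At each junction $b$, each sheet gets a label
$$
\sigma_b(s)=\big(\mathrm{name}^1_b(s),\ \mathrm{key}^1_b(s),\ \mathrm{name}^2_b(s),\ \mathrm{key}^2_b(s),\ 0^{6K}\big)\in\{0,1\}^{12K}.
$$
Each $\mathrm{name}^i_b$ is a uniformly random bijection from the sheets to $\{0,1\}^K$, each key is uniform in $\{0,1\}^{2K}$, and all are independent. Entrance and exit sites inherit the labels of their junction. At the site $v$ that is $i$ steps along a gate from $b$ to $b'$, the label $\sigma_v(s)$ takes its first $i$ bits from $\sigma_{b'}(s)$ and the rest from $\sigma_b(s)$. A state $(v,w)$ \emph{lies on sheet $s$} if $w$ and $\sigma_v(s)$ agree in their first $\len(v)$ bits.

Along a gate, only one of the two name--key pairs is being overwritten at any time. This gives two facts.
\begin{itemize}
\item[(F1)] The two ends of any edge share a complete name that the bit of that edge does not touch. Hence sheets are disjoint, and no proposal leads directly from one sheet to another.
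\item[(F2)] At any site outside the entrances, a state on sheet $s$ contains a complete key of $s$. The site determines which key this is and where it appears.
\end{itemize}

In the cycle $\mathbb Z_{6M}$, let $A_1=\{1,\dots,M\}$ and $A_0=\{3M+1,\dots,4M\}$. For $x\in\{0,1\}$, define the \emph{openness}
$$
o_x(i)=\min\{1,\ \mathrm{dist}(i,A_{1-x})/M\},\qquad i\in\mathbb Z_{6M}.
$$
Each $o_x$ is $1/M$-Lipschitz and vanishes exactly on $A_{1-x}$. The two arcs are at distance $2M+1$, so $\max\{o_0,o_1\}=1$ everywhere.

For $t\in\mathbb Z_{6M}^D$, define the \emph{depth} $W_t:\Y\to[0,R]$ to be zero at $a$ and off the sheets. At a sheet state with site $v$, put
$$
W_t=\begin{cases}
o_x(t_j)\,5K\log2 & \text{if $v$ is in a $(j,x)$-gate},\\
R\triangleq 11K\log2+\log(10m) & \text{if $v$ is a bottom},\\
(\len(v)-K)\log2 & \text{otherwise}.
\end{cases}
$$
We suppress the dependence on $\sigma$. By \eqref{eq:K}, $R\le9K\le\epsilon n/8$ when $c$ is small. We use two modifications of $W_t$:
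\begin{itemize}
\item $W_t^{-s}$ is set to zero on all of sheet $s$.
\item $W_t^{s,P}$, for $P\subseteq\{0,1\}^D$, is set to zero on the states of sheet $s$ in entrances with position $p\notin P$.
\end{itemize}

For any $W:\Y\to[0,R]$ and any dataset $X$, define a loss by
$$
L^{W,X}_{\tilde X}(y)=\frac2\epsilon\big(R-\beta(\tilde X)W(y)\big),\qquad
\beta(\tilde X)=\Big(\frac2n\,\#\{i:\tilde X_i=X_i\}-1\Big)_+ .
$$
It is admissible because $R\le\epsilon n/8$. Its target at $\tilde X$ is proportional to $e^{\beta(\tilde X)W}\nu$, and $\beta(X)=1$. Let $\mathcal H$ consist of all pairs $(L^{W,X},X)$ with $W$ of the form $W_t$ or $W_t^{-s}$, for any $\sigma$, $t$, $s$ and $X$. The next lemma proves part 1 of the theorem with $T=322m^3=O((rK)^6)$.

\begin{lemma}\label{lem:regular}
Let $W$ be $W_t$ or $W_t^{-s}$. For each $\beta\in[0,1]$, the Metropolis chain for $e^{\beta W}\nu$ satisfies $\max_y\E_y[\tau]\le322m^3$. For $\beta=1$, the target gives probability at least $3/4$ to $\{W=R\}$.
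\end{lemma}

\begin{proof}
Treat the states of an erased sheet as lying off the sheets. Start the chain on a sheet and kill it when it leaves that sheet. A move across an edge $vv'$ that stays on the sheet is proposed with probability $1/8$ if $\len(v')<\len(v)$, and $1/16$ otherwise. Its acceptance probability depends only on the two types. So the type is itself a killed Markov chain $P$ on $m$ states. With $\gamma(v)=2^{-\len(v)}e^{\beta W(v)}$, adjacent types satisfy
$$
\gamma(v)P(v,v')=\tfrac1{16}\,2^{-\min\{\len(v),\len(v')\}}\min\{e^{\beta W(v)},e^{\beta W(v')}\}\ge\tfrac1{16}\min\{\gamma(v),\gamma(v')\}.
$$
The middle expression is symmetric, so $P$ is the random walk on an electrical network. At the mouth $W=0$, so the conductance from the mouth to the killed state is at least $\gamma(\text{mouth})/2$.

From any type $v$, walk toward the mouth, choosing a fully open gate at each junction. Along this path $\gamma$ never decreases, except by a factor of at most $10m$ on leaving the bottom. The effective resistance from $v$ to the killed state is therefore at most $160m^2/\gamma(v)$. The expected number of visits to $v$, from any start, is at most $\gamma(v)$ times this resistance \cite[Chapter 2]{LP16}. Summing over $v$, the chain leaves its sheet within $160m^3$ expected steps. By (F1) it is then at $a$ or off the sheets, and in the latter case it moves to $a$ with probability $1/2$. Thus $\E_y[\tau]\le2(160m^3+1)$.

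At site $v$, a fraction at most $2^{K-\len(v)}$ of the strings lie on sheets. Hence $\{W<R\}$ has mass at most $\frac12+\frac12\cdot2=\frac32$ under $e^W\nu$. The set $\{W=R\}$ has mass at least $\frac1{2m}(2^K-1)2^{-12K}e^R=5(1-2^{-K})\ge\frac92$.
\end{proof}

\subsubsection*{Step 3: what privacy implies}

Let $\A$ be an $(\epsilon',\delta)$-private implementation. Let $\B^W$ be the algorithm that draws $X$ uniformly from $[0,1]^n$ and runs $\A$ on $X$ with the loss $L^{W,X}$. Each query of $\A$ is answered with one value of $W$. Write $N$ for the number of queries.

\begin{lemma}\label{lem:privacy}
If $W,W':\Y\to[0,R]$ and $\norm{W-W'}_\infty\le4K/M$, then for every $E\subseteq\Y$,
$$
\p(\B^W\in E,\ N\le N_0)\le2^{1+K/2}\big(\p(\B^{W'}\in E)+\delta/\epsilon'\big).
$$
\end{lemma}

\begin{proof}
Draw $X$ uniformly and draw a uniform $k$-subset $I\subseteq\{1,\dots,n\}$. Obtain $X'$ by resampling the records of $X$ in $I$. Define
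\begin{gather*}
\beta^*(\tilde X)=\Big(\frac2n\,\#\{i:\tilde X_i\in\{X_i,X'_i\}\}-1\Big)_+,\qquad
\chi(\tilde X)=\min\Big\{1,\ \frac4k\,\#\{i\in I:\tilde X_i=X_i\}\Big\},\\
L^*_{\tilde X}=\frac2\epsilon\Big(R-\beta^*(\tilde X)\big[\chi(\tilde X)W+(1-\chi(\tilde X))W'\big]\Big).
\end{gather*}
The sensitivity of $L^*$ is at most $\frac2\epsilon\big(\frac{2R}n+\frac{16K}{kM}\big)\le1$, so $L^*$ is admissible. For fixed $(X,I,X')$, group privacy and \eqref{eq:params} give
\begin{equation}\label{eq:group}
\p(\A^{L^*}(X)\in E)\le2^{K/2}\big(\p(\A^{L^*}(X')\in E)+\delta/\epsilon'\big).
\end{equation}

Consider the run of $\A$ on $X'$ with loss $L^{W',X'}$. It is independent of the records $(X_i)_{i\in I}$, so almost surely no query has $\tilde X_i=X_i$ for any $i\in I$. Then $L^*$ gives the same answers to all its queries. The probability on the right of \eqref{eq:group} therefore averages to $\p(\B^{W'}\in E)$.

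Next consider the run of $\A$ on $X$ with loss $L^{W,X}$. It is independent of $I$ and of the resampled records, so almost surely $\beta^*=\beta$ at all its queries. The answer from $L^*$ can then differ only if $\beta(\tilde X)>0$ and $\chi(\tilde X)<1$. In that case $\tilde X$ agrees with $X$ in more than $n/2$ places, of which fewer than $k/4$ are in $I$. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, this has probability at most $e^{-k/8}\le e^{-K/40}$ for each query. Given any run with $N\le N_0$, the run with loss $L^*$ is thus identical with probability at least $1/2$. So the left side of \eqref{eq:group} averages to at least $\frac12\p(\B^W\in E,\ N\le N_0)$.
\end{proof}

\subsubsection*{Step 4: the fingerprinting score}

Call coordinate $j$ of $t$ \emph{frozen} if $t_j\in A_0\cup A_1$. Call $x\in\{0,1\}^D$ \emph{consistent} with $t$ if $x_j=0$ whenever $t_j\in A_0$ and $x_j=1$ whenever $t_j\in A_1$. Define $g:\mathbb Z_{6M}\to[-1,1]$ by
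$$
g(0)=-1,\qquad g(i)-g(i-1)=\frac2M\big(\ind{i\in A_1}-\ind{i\in A_0}\big).
$$
For $u\in\mathbb Z_{6M}^D$, let
$$
U_u=\Big\{p\in\{0,1\}^D:\ \sum_{j=1}^D(2p_j-1)\,g(u_j)\ge\frac D{8M}\Big\}.
$$

\begin{lemma}\label{lem:score}
Let $\xi$ be uniform on $\{0,1\}^D$.
\begin{enumerate}
\item For every $u$, $\p(\xi\in U_u)\le e^{-2K}$.
\item If $t$ has at least $D/4$ frozen coordinates and $x$ is consistent with $t$, then $\p(\xi\oplus x\notin U_{t-\xi})\le e^{-2K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases the score is a sum of $D$ independent terms in $[-1,1]$. In the first, its mean is zero. In the second, term $j$ has mean $\frac12(2x_j-1)(g(t_j)-g(t_j-1))$. This equals $1/M$ if $j$ is frozen and $0$ otherwise, so the total mean is at least $D/(4M)$. By Hoeffding's inequality, a one-sided deviation of $D/(8M)$ has probability at most $\exp(-D/(128M^2))=e^{-2K}$.
\end{proof}

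\subsubsection*{Step 5: the packing argument}

Suppose that $\A$ satisfies the hypothesis of part 2 and has cost at most $q=e^{K/50}$ throughout $\mathcal H$. Let $E_{s,p}$ be the set of states on sheet $s$ in the exit with position $p$, and let $E_s=\bigcup_pE_{s,p}$. Inequality \eqref{eq:useful} means $W(y)\ge R/2>5K\log2$, which forces $y\in\bigcup_sE_s$.

Draw the labels $\sigma$. Independently, draw a uniform sheet $s$, a uniform $u\in\mathbb Z_{6M}^D$, and a uniform $z\in\{0,1\}^D$. Put
$$
P=\{p:\ p\oplus z\in U_u\},\qquad V_\xi=W^{s,P}_{u+\xi}\quad\text{for }\xi\in\{0,1\}^D.
$$
The set $P$ does not depend on $\xi$, so
\begin{equation}\label{eq:close}
\norm{V_\xi-V_0}_\infty\le5K\log2/M\le4K/M.
\end{equation}
In the next two lemmas, probabilities are over $(\sigma,s,u,z)$ and the randomness of $\B$.

\begin{lemma}\label{lem:hidden}
$\p(\B^{V_0}\in E_s)\le(q+1)2^{-2K}$.
\end{lemma}

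\begin{proof}
Run $\B$ on $W_u^{-s}$ and count its output as one more query. This depth defines pairs in $\mathcal H$, so the expected number of queries is at most $q+1$. Given $(u,s)$, the run is independent of $z$ and of the keys of sheet $s$.

Call a state \emph{revealing} if it lies in an entrance with position in $P$, or lies on sheet $s$ outside the entrances. By Lemma \ref{lem:score}(1) and (F2), any fixed state is revealing with probability at most $2^{-2K}$. So the run queries a revealing state with probability at most $(q+1)2^{-2K}$. The functions $V_0$ and $W_u^{-s}$ agree on all other states, and every state of $E_s$ is revealing. If no query is revealing, the run on $V_0$ is therefore the same and ends outside $E_s$.
\end{proof}

\begin{lemma}\label{lem:found}
$\displaystyle\sum_{\xi\in\{0,1\}^D}\p\big(\B^{V_\xi}\in E_{s,\,\xi\oplus z},\ N\le N_0\big)\ge2^{-K-2}$.
\end{lemma}

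\begin{proof}
Draw $\xi$ uniformly and put $t=u+\xi$. Then $t,\xi,z,s,\sigma$ are independent, and $t$ is uniform. We first study the run of $\B$ on the unmodified depth $W_t$, which does not depend on $(\xi,z,s)$.

Delete the sites of all gates with openness zero, and call the connected components that remain \emph{regions}. If the entrance at $p$ and the exit at $p'$ lie in one region, then $p\oplus p'$ is consistent with $t$. Indeed, a path between them crosses stage $j$ an odd number of times, and no other stage changes coordinate $j$. If $t_j\in A_x$, each of these crossings uses a $(j,x)$-gate.

Call the run \emph{clean} if the following hold:
\begin{enumerate}
\item[(i)] the output lies in $E_{\hat s,\hat p}$ for some $\hat s,\hat p$;
\item[(ii)] $N\le N_0$;
\item[(iii)] $t$ has at least $D/4$ frozen coordinates;
\item[(iv)] every queried entrance state on sheet $\hat s$ lies in the region of the output.
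\end{enumerate}
Condition (i) holds with probability at least $1/2$. Condition (ii) fails with probability at most $q/N_0$. Each coordinate is frozen with probability $1/3$, so (iii) fails with probability at most $e^{-D/72}$.

For (iv), fix $t$. Choose an independent uniform permutation of the sheets for each region, and use it to reindex the labels at all junctions of that region. This preserves the law of $\sigma$. It also leaves the function $W_t$ unchanged, since the set of sheet states at each remaining site is the same and $W_t=0$ on deleted gates. The run is therefore unchanged, while the sheet indices of states in different regions become independent and uniform. Hence the probability that (i) and (ii) hold and (iv) fails is at most $N_02^{-K}$. For large $K$, the run is clean with probability at least $1/3$.

Now fix $t$, $\sigma$ and the randomness of $\B$ so that the run is clean. The event
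$$
F=\{s=\hat s,\ z=\hat p\oplus\xi\}
$$
has probability $2^{-K-D}$, and $\xi$ is still uniform given $F$. On $F$, the output lies in $E_{s,\xi\oplus z}$. Let $p$ be the position of a queried entrance state on sheet $\hat s$. By (iv), the fixed vector $x=p\oplus\hat p$ is consistent with $t$. On $F$ we have $p\oplus z=\xi\oplus x$, and $u=t-\xi$. So Lemma \ref{lem:score}(2) gives $\p(p\notin P\mid F)\le e^{-2K}$.

With conditional probability at least $1-N_0e^{-2K}\ge3/4$, all these positions lie in $P$. Then $V_\xi=W_t^{s,P}$ agrees with $W_t$ at every query, and the two runs coincide. Therefore
$$
\p\big(\B^{V_\xi}\in E_{s,\xi\oplus z},\ N\le N_0\big)\ge\tfrac13\cdot2^{-K-D}\cdot\tfrac34
$$
for uniform $\xi$. Multiplying by $2^D$ gives the claim.
\end{proof}

To finish, fix $(\sigma,s,u,z)$. By \eqref{eq:close}, Lemma \ref{lem:privacy} applies to $V_\xi$ and $V_0$ with the event $E_{s,\xi\oplus z}$. As $\xi$ varies, these events partition $E_s$. Sum over $\xi$ and average over $(\sigma,s,u,z)$. Lemmas \ref{lem:hidden} and \ref{lem:found} and \eqref{eq:params} then give
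$$
2^{-K-2}\le2^{1+K/2}\Big((q+1)2^{-2K}+2^D\frac{\delta}{\epsilon'}\Big)\le2^{1-3K/2}(q+2).
$$
Thus $q+2\ge2^{K/2-3}$, which is false for $q=e^{K/50}$ and large $K$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $\gamma(y)=\nu(y)e^{-\epsilon L_X(y)/2}$. For $y\ne y'$, let
$$
C(y,y')=\gamma(y)\Pi_X(y,y')=\nu(y)Q(y,y')\,e^{-\epsilon\max\{L_X(y),L_X(y')\}/2}.
$$
Define
$$
\langle f,g\rangle=\sum_y\gamma(y)f(y)g(y),\qquad
\En(f,g)=\frac1{2\lambda}\sum_{y\ne y'}C(y,y')\,(f(y)-f(y'))(g(y)-g(y')),
$$
and write $\En(f)=\En(f,f)$ and $\norm f^2=\En(f)+\langle f,f\rangle$.

Let $h(y)=\E_y[(1+\lambda)^{-\tau}]$. This is the unique solution of $h(a)=1$ and $(1+\lambda)h=\Pi_Xh$ off $a$. Equivalently, $h(a)=1$ and
\begin{equation}\label{eq:EL}
\En(h,f)+\langle h,f\rangle=0\qquad\text{whenever }f(a)=0.
\end{equation}
Let $\rho$ be the law of the chain after $G$ steps from $a$. By reversibility, $\rho/\gamma$ solves the same equation as $h$ off $a$. So $\rho=\gamma h/Z$ with $Z=\langle h,1\rangle$. Taking $f=1-h$ in \eqref{eq:EL} gives $\En(h)=\langle h,1-h\rangle$ and $Z=\norm h^2$. One check fails with probability
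$$
b=\langle h,1-h\rangle/Z=\En(h)/Z.
$$
The algorithm therefore releases a draw from $\rho$ with probability $\psi(b)=(1-3\theta)(1+b/b_*)^{-\theta}$, and releases $\bot$ otherwise.

\begin{lemma}\label{lem:stable}
Let $(b,\rho)$ and $(b',\rho')$ belong to adjacent datasets. Then $e^{-3\epsilon}b\le b'\le e^{3\epsilon}b$, and $\rho(E)\le e^\epsilon\rho'(E)+26\sqrt b$ for every $E$.
\end{lemma}

\begin{proof}
Interpolate linearly between the two losses over a unit time interval. All quantities above are continuous and piecewise smooth in time. With dots denoting derivatives and $\alpha=\epsilon/2$, we have $|\dot\gamma|\le\alpha\gamma$ and $|\dot C|\le\alpha C$.

Differentiating \eqref{eq:EL} gives $\dot h=\phi_1+\phi_2$, where $\phi_1(a)=\phi_2(a)=0$ and, for all $f$ with $f(a)=0$,
$$
\En(\phi_1,f)+\langle\phi_1,f\rangle=-\dot\En(h,f),\qquad
\En(\phi_2,f)+\langle\phi_2,f\rangle=\langle g,f\rangle,\quad g=-h\dot\gamma/\gamma.
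$$
Taking $f=\phi_1$ and using Cauchy--Schwarz gives $\norm{\phi_1}\le\alpha\sqrt{\En(h)}$. The second equation says that $(1+\lambda)\phi_2=\Pi\phi_2+\lambda g$ off $a$. Its solution is monotone in $g$, and equals $1-h$ when $g\equiv1$. Since $|g|\le\alpha h\le\alpha$, we get $|\phi_2|\le\alpha(1-h)$ and
$$
\norm{\phi_2}^2=\langle g,\phi_2\rangle\le\alpha^2\langle h,1-h\rangle=\alpha^2\En(h).
$$
Thus $\|\dot h\|\le2\alpha\sqrt{\En(h)}$, and the derivative of $\En(h)$ is at most $5\alpha\En(h)$ in absolute value. Differentiating $Z=\norm h^2$ and using \eqref{eq:EL} with $f=\dot h$ gives $|\dot Z|\le\alpha Z$. So $|\dot b|\le6\alpha b=3\epsilon b$, which proves the first claim.

Let $\tilde\rho=\gamma h^2/Z$, so that $\tilde\rho(E)\le\rho(E)\le\tilde\rho(E)+b$. The derivative of $\tilde\rho(E)$ is bounded in absolute value by
$$
2\alpha\tilde\rho(E)+2\norm h\,\|\dot h\|/Z\le\epsilon\tilde\rho(E)+2\epsilon\sqrt b.
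$$
Integrating and using the first claim gives $\rho(E)\le e^\epsilon\rho'(E)+2\epsilon e^{5\epsilon/2}\sqrt b+b$. For $\epsilon\le1$, the last two terms sum to at most $26\sqrt b$.
\end{proof}

\emph{Privacy.} By the lemma, $|\log\psi(b)-\log\psi(b')|\le3\theta\epsilon$. Since $\psi/(1-\psi)\le1/(3\theta)$, the two probabilities of $\bot$ are within a factor $e^\epsilon$ of each other. For $E\subseteq\Y$,
$$
\psi(b)\rho(E)\le e^{(1+3\theta)\epsilon}\psi(b')\rho'(E)+26\,\psi(b)\sqrt b.
$$
The last term vanishes if $b=0$, and is otherwise at most $26(b_*/b)^\theta b^\theta=\delta$.

\emph{Accuracy.} If $L$ is $T$-regular at $X$, then $1-h\le\lambda T=b_*$. Hence $b\le b_*$, $\psi(b)\ge1-4\theta$, and $\rho\ge(1-b_*)\mu_X$ pointwise. Since $b_*\le\theta$, the total variation distance is at most $5\theta$.

\emph{Cost.} We have $\E[G]=T/b_*$ and $\E[J]=\theta/b_*$. The expected number of queries is at most $1+(2\theta/b_*+1)T/b_*\le T/b_*^2$. \qed

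\subsection{Proof of Corollary \ref{cor:tradeoff}}

For part 1, use rejection from $\nu$ if $\kappa=\epsilon n$. Otherwise use Theorem \ref{thm:upper} with $\theta=\min\{1/20,(r-1)/3\}$. For part 2, $\delta\le\epsilon^2$ gives $\log(r\epsilon/\delta)\ge\frac12\log(1/\delta)$. So Theorem \ref{thm:lower} applies with $K=\lfloor c\kappa/(2r^2)\rfloor$. \qed

\subsection{Proof of Corollary \ref{cor:sum}}

Let $\B^W$ now denote the aggregate algorithm run with the oracle $\frac2\epsilon(R-W)+\frac k2$. Take $W,W'$ as in Lemma \ref{lem:privacy}, and form two datasets as follows. In both, the first $n-k$ records equal $2(R-W')/(\epsilon(n-k))$. The last $k$ records equal $\frac12$ in one dataset and $\frac12+2(W'-W)/(\epsilon k)$ in the other. All records take values in $[0,1]$, by \eqref{eq:params} and $R\le\epsilon n/8$.

The total losses of these datasets are the oracles for $W'$ and $W$. Group privacy therefore gives the conclusion of Lemma \ref{lem:privacy}. By Lemma \ref{lem:regular}, the loss is $T$-regular at any dataset that realizes $W_t$ or $W_t^{-s}$, and there the algorithm satisfies \eqref{eq:useful} with probability at least $1/2$. Step 5 of Appendix \ref{app:lower} now applies without change. \qed

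\end{document}
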